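# Sum or Product? The Optimal Time to Train Large Strongly Convex Models Without the Cloud in Phase-Fading Networks With Path-Loss Exponent Between 2 and 4

Claude

*Autonomous unpublished manuscript*

***Abstract*— Multi-server federated learning replaces the cloud by edge servers that exchange models through shared clients. We determine how much training time this costs when the physical layer is optimized together with the algorithm. We consider $L$ planar cells with fixed power per radio, independent phase fading and path-loss exponent $2<\eta<4$. The losses are smooth and strongly convex with condition number $\kappa$, and are accessed by first-order queries of bounded norm. The model dimension tends to infinity, and one time slot carries about one model. Let $\epsilon$ be the target accuracy, where $\kappa$ is large and $\kappa\le 1/\epsilon\le L^{(4-\eta)/120}$. Put $N=\sqrt\kappa\ln(1/\epsilon)$ and $\tau=\ln\ln L/\ln\frac{2}{\eta-2}$. If transmitters know the fading, the optimal training time is $\Theta(N+\tau)$ slots, and it is $(1+o(1))\tau$ when $N=o(\tau)$. If the fading is learned only after each slot, the optimal time is $\Theta(N\tau)$, provided that $1/\epsilon\le e^{\sqrt{\ln L}}$. The lower bounds cover all coding schemes and all randomized algorithms in this model. For $\eta>4$, the training time is at least a power of $L$.**

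***Index Terms*— Federated learning, edge server, latency, scaling law, channel state information.**

## I. Introduction

A cloud server reaches all clients of a federated learning (FL) system, but each exchange with it is slow. An edge server (ES) responds quickly but covers few clients. Han, Choi, Park and Moon [1] proposed FedMes to obtain both advantages. A client that hears several ESs combines their models and broadcasts its update to all of them, so that it bridges their cells. In most of their experiments, which use three or four cells, FedMes attains the accuracy of cloud-based FL with much shorter rounds.

The question behind this proposal is whether edge rounds can replace cloud rounds in a large network. If the network is treated as a graph, they cannot. A cloud needs $\Theta(N)$ rounds for a strongly convex problem, where $N=\sqrt\kappa\ln(1/\epsilon)$. A planar grid of $L$ cells needs $\Theta(N\sqrt L)$, since information must cross it $\Theta(N)$ times [4].

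However, in the path-loss model that [1] uses for its latency analysis, coverage has no sharp boundary. Every client hears every ES weakly, so every client is a weak bridge between every two cells. We determine what these weak overlaps can achieve together.

### A. Main Contributions

We use the phase-fading model of Section II, in the limit of large model dimension. Training times refer to strongly convex losses, bounded first-order queries and the parameter range of Theorem 1.

- For $2<\eta<4$ and with channel state information (CSI) at the transmitters, we execute a global round of cloud-based FL in a **constant number of edge rounds**. The round uses a sampled cohort of clients and has a small aggregation error. This part needs no convexity.
- The optimal training time is then a **sum**, $\Theta(N+\log\log L)$. The size of the network is paid for once, and we find the exact coefficient of that cost.
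- Without transmitter CSI, and for $1/\epsilon\le e^{\sqrt{\ln L}}$, the optimal training time is a **product**, $\Theta(N\log\log L)$. Local updates, compression, pipelining and coding cannot avoid it.
- For $\eta>4$, training takes at least a power of $L$, even with transmitter CSI.

### B. Related Works

FL with overlapping cells is studied further in [2], [3], and optimal or near-optimal decentralized methods appear in [4], [5]. These works fix a communication graph. Their limits do not apply to schemes that use signals from distant cells.

Özgür, Lévêque and Tse [6] found the throughput scaling of our channel model, and [7] studies the delay of their hierarchical cooperation scheme. Our Lemma 1 is a variant of their recursion, and we claim no new throughput result. Nokleby *et al.* [8] compute an average with logarithmically many levels of cooperation in a protocol model. Their lower bound on time does not grow with the network.

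The closest latency results are the $O(\log\log L)$-round beamforming schemes for unicast [9] and broadcast [10]. They concern one message in free space ($\eta=2$), and doubly exponential sequences of ranges already appear there. The lower bound of [9] is for a model in which reception requires a threshold signal-to-noise ratio. We treat $2<\eta<4$, arbitrary codes and the whole training process.

Several other ingredients are borrowed. Our hard losses use Nesterov's chain function, split between machines as in [11], [4] and randomized as in [12]. Bounding a cut by its received power follows [13], [6], and converses by change of measure are standard [14]. We also use analog network coding [15] and random subsampling of updates [16]. To our knowledge, the sum and product laws and the exact coefficient of $\log\log L$ are new.

### C. Organizations

Section II gives the model. Section III presents the algorithm and its latency. Section IV states the optimal training times, and Section V concludes. The proofs are in the appendices.

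## II. System Model

### A. Background: Federated Learning

There are $K$ clients, and client $k$ has a loss $F_k:\mathbb R^p\to\mathbb R$. The goal is to find the minimizer $\mathbf w^*$ of
$$F(\mathbf w)=\frac1K\sum_{k=1}^K F_k(\mathbf w).$$
In a *global round* of cloud-based FL, the server sends its model to a cohort of clients, averages their updates, and changes its state coordinate by coordinate. FedAvg and accelerated gradient descent both have this form.

### B. Problem Setup: Multiple ESs With Path Loss

The network is an $R\times R$ array of $L=R^2$ unit cells, where $R$ is a power of two. Each cell contains one ES and $m\ge1$ clients. We call ESs and clients *radios*. Their positions are arbitrary, subject to mutual distances $d_{ji}\ge d_0>0$. There is no cloud and no wired backhaul.

Time is divided into *slots* of $W$ channel uses. In use $n$, radio $j$ receives
$$Y_j(n)=\sum_{i\ne j}g_{ji}(n)\,d_{ji}^{-\eta/2}X_i(n)+Z_j(n).\tag{1}$$
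The phases $g_{ji}(n)$ are uniform on the complex unit circle, the noises $Z_j(n)$ are $\mathcal{CN}(0,1)$, and all are independent. Each radio spends energy at most $PW$ per slot. What it receives in a slot can affect its transmissions only in later slots. The radios know all positions and share randomness.

We compare two assumptions.

- *Full CSI:* the phases of a slot are revealed to all radios at its beginning.
- *Receiver CSI:* they are revealed to all radios at its end.

Our schemes alternate downlink slots (ESs to clients) and uplink slots (clients to ESs), so a FedMes round corresponds to two slots. Our lower bounds let all radios transmit and listen simultaneously.

Constants $c,C>0$ depend only on $\eta,P,m,d_0$, and on a parameter $\lambda$ when it is declared fixed. We let $W\to\infty$ with the network fixed, and "whp" means with probability tending to one in this limit. A communication task *can be done* if it succeeds whp for every input. Message lengths are understood up to $o(W)$, which takes care of divisibility.

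For a power of two $r$, the *$r$-squares* are the parts of the aligned partition into $r\times r$ arrays of cells. We often use the packing bound
$$\sum_{i:\,d_{ji}\ge r}d_{ji}^{-\eta}\le Cr^{2-\eta}\qquad(r\ge d_0).\tag{2}$$

## III. Proposed Algorithm

Let $2<\eta<4$, and put
$$\theta=\frac2{\eta-2},\qquad \tau=\frac{\ln\ln L}{\ln\theta},\qquad \zeta=\frac{\eta+2}3,\qquad \gamma=\frac{4-\eta}{12}.$$
Note that $\theta>1$ and $\zeta<2$.

### A. Algorithm Description

The ESs jointly act as the cloud. Its state is *sharded*: each ES stores $p/L$ coordinates. One fixed client in each cell, called its *bridge*, serves as a relay.

Let $\rho_*$ be the largest power of two not exceeding $R^\gamma$, and let $\phi=1/\lceil R^\zeta\rceil$. Divide the coordinates into $1/\phi$ classes, each containing an equal part of every shard.

To *quantize* a vector $\mathbf x\in\mathbb R^d$, we replace its direction by a nearest point of a $\delta$-net and round its norm to a multiple of $1/W$. For bounded norms, this takes $d\log_2(3/\delta)+o(W)$ bits and causes error at most $\delta\|\mathbf x\|+o(1)$. We omit this $o(1)$ term below.

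**Algorithm 1** (one global round)

1. Choose a cohort $\mathcal C$ with one client in each $\rho_*$-square. Thus $|\mathcal C|\ge L^{1-\gamma}$.
2. Each ES quantizes its shard of the model $\mathbf w$. Deliver the result $\hat{\mathbf w}$ to the cohort.
3. Each $k\in\mathcal C$ computes an update $\mathbf x_k$ and then picks a uniformly random class.
4. For every ES, client $k$ quantizes the entries of $\mathbf x_k$ that lie in the chosen class and in that ES's shard, and sends them to that ES.
5. Each ES adds what it receives and divides by $\phi|\mathcal C|$. This is its shard of an estimate $\hat{\mathbf x}$, with which it updates its state.

### B. Latency Analysis

*1) Communication Between ESs:* A *transfer of range $\ell$ and load $b$* is a data-independent pattern of messages between ESs whose cells differ by at most $\ell$ in each coordinate. Each ES sends at most $bW$ bits and receives at most $bW$ bits.

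**Lemma 1:** For every power of two $\ell\le R$, such a transfer can be done in $C\lceil b\ell^\zeta\rceil$ slots with receiver CSI.

*Proof:* See Appendix A. ∎

Hence Step 4 is fast, because each client sends little. Step 2 is harder, because a single client must receive a whole model.

*2) Model Download:* The next two lemmas implement Step 2.

**Lemma 2:** Fix $\lambda\ge1$ and let $L$ be large. With full CSI, a message of $\lambda W$ bits that is divided evenly among the ESs can be delivered to every member of $\mathcal C$ in $C$ slots.

**Lemma 3:** Fix $\lambda\ge1$ and let $L$ be large. With receiver CSI, the same message can be delivered to every ES and every client in $\tau+C$ slots.

*Proof:* See Appendices B and C. ∎

*3) One Global Round:* Combining the lemmas gives the following result.

**Proposition 1:** Fix $\lambda\ge1$ and let $L$ be large. Suppose that $0<\delta<1$, $p\log_2(3/\delta)\le\lambda W$ and $\|\mathbf x_k\|\le G$, where $G$ and $\|\mathbf w\|$ stay bounded as $p\to\infty$. Algorithm 1 can be done in $C$ slots with full CSI, and in $\tau+C$ slots with receiver CSI. It satisfies $\|\hat{\mathbf w}-\mathbf w\|\le\delta\|\mathbf w\|$ and
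$$\mathbb E\Big\|\hat{\mathbf x}-\frac1{|\mathcal C|}\sum_{k\in\mathcal C}\mathbf x_k\Big\|^2\le4(L^{-\gamma}+\delta^2)G^2.\tag{3}$$

*Proof:* See Appendix D. ∎

## IV. Theoretical Results

*Assumption 1:* Each $F_k$ is $1$-smooth and $(1/\kappa)$-strongly convex, and $\|\nabla F_k(\mathbf 0)\|\le1$.

*Assumption 2:* There is a *local stage* before the first slot and after every slot. In each stage, client $k$ may obtain the value and gradient of $F_k$ at up to $e^{\sqrt p}$ adaptively chosen points of norm at most $\epsilon^{-2}$. This is the only access to the losses. All other computation is unrestricted.

*Assumption 3:* $W=\lceil p\log_2(1/\epsilon)\rceil$. Thus, up to a constant, a slot is the time needed to send one model within a cell at the target precision.

The *training time* is the least $T$ with the following property. For all sufficiently large $p$, there is a $T$-slot scheme under which, on every admissible instance, all ESs output points within $\epsilon$ of $\mathbf w^*$ with probability at least $2/3$. We write $T_{\rm full}$ and $T_{\rm rx}$ for the two CSI assumptions.

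Our lower bounds use a cut that moves in every slot. Consider $T\le L$ consecutive slots and sets of radios $B_0\supseteq B_1\supseteq\dots\supseteq B_T$. For a use $n$ in slot $t$, define the *cross signal* $\Delta(n)$ by
$$\Delta_j(n)=\sum_{i\notin B_{t-1}}g_{ji}(n)d_{ji}^{-\eta/2}X_i(n),\qquad j\in B_t.$$
Some uses may be *marked*, by a rule that depends only on the phases and transmitted signals of their slot. Let $\mathcal G_\Lambda$ be the event that at most $L^{-8}W$ uses per slot are marked and that $\sum_{n\text{ unmarked}}\|\Delta(n)\|^2\le\Lambda W$.

**Lemma 4:** Let $U$ be a random input that is independent of the joint initial state of the radios in $B_0$, including their losses. Suppose that the radios in $B_T$ make $e^{o(W)}$ guesses in the $T+1$ stages around these slots, and that any fixed guess hits $U$ with probability at most $2e^{-aW}$. If $a>\Lambda+C/L$, then under either CSI assumption,
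$$\Pr(\mathcal G_\Lambda\text{ occurs and some guess hits }U)\to0.$$

*Proof:* See Appendix E. ∎

The probability vanishes for fixed $L$. This permits a union bound over all clients, which is needed because one well-informed client could advance the optimization.

**Theorem 1:** Let $2<\eta<4$ and let Assumptions 1–3 hold. Suppose that $L$ and $\kappa$ exceed suitable constants and that $\kappa\le1/\epsilon\le L^{(4-\eta)/120}$. Put $N=\sqrt\kappa\ln(1/\epsilon)$.

(a) With full CSI,
$$\max\{cN,\ \tau-C\ln\tau\}\le T_{\rm full}\le\tau+CN.$$

(b) With receiver CSI, $T_{\rm rx}\le CN\tau$. If also $1/\epsilon\le e^{\sqrt{\ln L}}$, then
$$cN\tau\le T_{\rm rx}\le CN\tau.$$

*Proof:* See Appendices D and F. ∎

The two laws differ for the following reason. Without transmitter CSI, a model reaches a client by contracting through regions of successive radii $R,R^{1/\theta},R^{1/\theta^2},\dots$. This takes about $\tau$ slots, and it must happen $\Omega(N)$ times in sequence. With transmitter CSI, the ESs can focus their power on a sparse cohort and skip most of these steps. They cannot focus on everyone at once, so the full cost is still paid when the final model is delivered.

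**Proposition 2:** Let $\eta>4$, let Assumptions 1–3 hold, and let $8\le1/\epsilon\le L$ with $L$ large. Then, for every $\kappa\ge1$,
$$T_{\rm rx}\ge T_{\rm full}\ge c\big(L^{(\eta-4)/2}/\ln^3L\big)^{1/(\eta-2)}.$$

*Proof:* See Appendix F. ∎

*Remark 1:* The results are asymptotic, with $p\to\infty$ taken first, and the constants are not optimized. We do not charge for acquiring CSI or for propagation delay. Independent phases are an idealization with known physical limits [19]. The endpoints $\eta=2$ and $\eta=4$ are not treated.

## V. Conclusion

We determined the cost of removing the cloud from the training of large strongly convex models in a phase-fading network with $2<\eta<4$. In the stated accuracy ranges, the cost is an additive $\Theta(\log\log L)$ with transmitter CSI and a multiplicative $\Theta(\log\log L)$ without it. In the first case, clients acting as bridges reproduce a sampled cloud round in a constant number of edge rounds. The critical exponent $\eta=4$ and the effect of channel estimation remain open.

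## Appendix A: Proof of Lemma 1

By the Gilbert–Varshamov bound, there are long binary codes of rate $1/6$ that correct any fraction $1/8$ of errors. We encode every message with such a code, using symbols $\pm1$. It is decoded whp if its symbols fail independently with probability at most $0.1$.

*Local links.* Suppose that each transmitter sends symbols $\pm\sqrt P$. By (2), interference and noise have bounded power. After multiplication by the conjugate phase of the intended link, they have mean zero and are independent across uses. A constant number of repetitions therefore gives error probability at most $0.1$ within a cell. So all ESs can simultaneously exchange $bW$ bits with their own clients in $C(1+b)$ slots.

*Two tasks.* Let $D(\ell,b)$ be the least even number of slots that suffices for every transfer of range $\ell$ and load $b$.

Define $S(r,\lambda)$ in the same way for the following task, over all fixed moduli $q$. Each ES holds a vector over $\mathbb Z_q$ that occupies $\lambda W$ bits, at $\lceil\log_2q\rceil$ bits per entry. In each $r$-square, the entries are divided evenly among the ESs. Each ES must learn its entries of the sum over that square.

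We have $S(1,\lambda)=0$. Both functions are monotone in the load, and multiplying the load by $x$ multiplies them by at most $\lceil x\rceil$.

*Step 1: Transfers reduce to sums.* We claim that, for powers of two $\rho\le\ell$,
$$D(\ell,b)\le C\big(1+b\ell^\eta/\rho^2+\lambda'\big)+S(\rho,\lambda'),\qquad\lambda'=Cb\rho^2\log_2(2\ell).\tag{4}$$

Each ES sends each of its coded symbols $s$ as $\sqrt P s$, repeated $\nu=\lceil C\ell^\eta/\rho^2\rceil$ times. This takes $C(1+b\ell^\eta/\rho^2)$ slots.

Consider a symbol from ES $i$ to ES $v$. Each bridge $j$ in the $\rho$-square of $v$ has $d_{ji}\le3\ell$. Summing over the repetitions, it computes
$$\nu^{-1/2}\operatorname{Re}\sum_n\overline{g_{ji}(n)}\,Y_j(n)$$
and rounds the result randomly, without bias, to an adjacent integer $V_j$. Given the messages, the $V_j$ are independent. They have means $s\sqrt{\nu P}\,d_{ji}^{-\eta/2}$ and variances at most $C$.

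Hence $\sum_jV_j$ has variance at most $C\rho^2$ and mean $sA$, where
$$c\rho^2\sqrt\nu\,\ell^{-\eta/2}\le A\le C\ell^4.$$
If the constant in $\nu$ is large, Chebyshev's inequality puts the sum strictly between $0$ and $2sA$ with probability at least $0.9$. Its residue modulo a fixed $q=O(\ell^4)$ then determines $s$. Symbols of one message occupy disjoint uses, so they fail independently.

Each bridge holds at most $6bW\rho^2$ residues, and at most $6bW$ of them concern any one destination. It passes them to its ES over the local link. One sum task then gives each destination its totals. This proves (4).

*Step 2: Small sums take constant time.* To sum over an $r$-square, first sum over its $\rho$-squares. Then send each partial sum to the ES responsible for it. This is a transfer of range $r$ and load $\lambda/\rho^2$, so (4) gives
$$S(r,\lambda)\le C\big(1+\lambda r^\eta/\rho^4+\lambda'\big)+2S(\rho,\lambda'),\qquad\lambda'=C\lambda\log_2(2r).\tag{5}$$

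We claim that, for each $\chi>0$, the quantity $S(r,r^{-\chi})$ is bounded independently of $r$ and $L$. For $\chi\ge\eta$, take $\rho=1$ in (5).

Now fix $1<\beta<4/\eta$ and suppose that the claim holds for $\beta\chi$. Let $\rho$ be the least power of two with $\rho\ge r^{\eta/4}$, and let $\lambda=r^{-\chi}$. Then $\lambda r^\eta/\rho^4\le1$ and $\lambda'\le C_\chi\rho^{-\beta\chi}$. So (5) proves the claim for $\chi$. Finitely many such steps reach any $\chi>0$.

*Step 3.* In (4), take $b=\ell^{-\zeta}$, and let $\rho$ be the least power of two with $\rho\ge\ell^{(\eta-1)/3}$. Then $b\ell^\eta/\rho^2\le1$ and
$$\lambda'\le C\ell^{-(4-\eta)/3}\log_2(2\ell)\le C\rho^{-(4-\eta)/6}.$$
Step 2 gives $D(\ell,\ell^{-\zeta})\le C$, and scaling the load proves the lemma. ∎

## Appendix B: Proof of Lemma 2

Say that the message is *stored at scale $r$* if it is cut into $r^2$ equal parts and, in every $r$-square, each part is held by a different ES. Initially it is stored at scale $R$.

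Passing from scale $r'$ to a smaller scale $r$ is a transfer of range $r'$ and load $\lambda/r^2$. By Lemma 1, it takes $C$ slots if $r$ is the least power of two with $r\ge(r')^{\zeta/2}$. Since $\zeta<2$ and $\rho_*\ge R^\gamma/2$, a constant number of these steps reach a scale $r\le\rho_*^{(4-\eta)/8}$.

Encode each part. Give the parts disjoint sets of channel uses, spread evenly over $\lceil6\lambda\rceil$ downlink slots. In the use assigned to a symbol $s$, every ES $i$ that holds it transmits
$$\sqrt P\,r\,s\,\overline{g_{ki}(n)},$$
where $k$ is the cohort member in the $\rho_*$-square of $i$. Each ES is active in at most $W/r^2$ uses per slot, so the energy constraint holds.

At client $k$, the $(\rho_*/r)^2$ signals from its own square add coherently. Their total amplitude is at least $c\rho_*^{2-\eta/2}/r$. Signals from other squares arrive with independent uniform phases. By (2), they and the noise have total power at most $Cr^2$.

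The sign of $\operatorname{Re}Y_k(n)$ is therefore wrong with probability at most
$$Cr^4\rho_*^{\eta-4}\le C\rho_*^{(\eta-4)/2}\le0.1,$$
independently across uses. The code corrects these errors whp. ∎

## Appendix C: Proof of Lemma 3

The radios forward mixtures without decoding them, which uses only one slot per scale. We must show that the distortion stays small over about $\tau$ hops.

*Scales.* Let $\sigma_0\ge96\lambda$ be a large constant power of two, and put $\sigma_t=2^t\sigma_0$. In bounds of the form $C/\sigma_t$ below, $C$ does not depend on $\sigma_0$.

Starting from a constant power of two $r_0$, let $r_{t+1}$ be the largest power of two with
$$r_{t+1}^{\eta-2}\le r_t^2/\sigma_t^2.\tag{6}$$
Then $\ln r_{t+1}\ge\theta(\ln r_t-\ln(2\sigma_t))$, and hence
$$\theta^{-t}\ln r_t\ge\ln r_0-\sum_{s\ge0}\theta^{-s}\ln(2\sigma_s).$$
The series converges. For large $r_0$, it follows that $\ln r_t\ge\theta^t$ and $r_{t+1}\ge2r_t$ for all $t$.

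Let $t_*$ be the first index with $r_{t_*}\ge R/4$, and reset $r_{t_*}=R/4$. Then $t_*\le\tau+1$, and (6) still holds.

*Initialization.* Each ES encodes its share of the message and multiplies the symbols by shared random signs. Form $6\lambda W/L$ *blocks*, each containing one symbol from every ES. Blocks are processed independently, on disjoint channel uses.

At level $t$, one radio per cell stores $M_t=\sigma_tL/r_t^2$ complex *samples* per block. These radios are alternately the ESs and the bridges. Note that $M_t\ge M_{t+1}$.

At level $t_*$, each sample of each ES is a symbol of the block, chosen independently and uniformly using shared randomness. Whp this requires a transfer of load at most $C\sigma_{t_*}/L$. Since $\sigma_{t_*}$ is polylogarithmic in $L$, Lemma 1 performs it in $C$ slots.

*From level $t+1$ to level $t$.* Color the $r_{t+1}$-squares by their coordinates modulo $4$. Give each of the $16$ colors $M_t$ uses per block. These fit into one slot, since $r_t^2\ge\sigma_t^2\ge96\lambda\sigma_t$.

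In each use of its color, a radio picks a fresh uniformly random one of its samples and transmits it multiplied by $\sqrt{Q_t}$, where $Q_t=Pr_t^2/(12\lambda\sigma_t)$.

A receiver $j$ listens to the color that differs from its own by $(2,2)$. All transmitters of that color are at distance at least $r_{t+1}$, and a whole square of them lies within $5r_{t+1}$. After rescaling, each new sample has the form
$$y=\sum_i\omega_ig_{ji}y_i+\omega_0Z_j,\qquad\sum_i\omega_i^2+\omega_0^2=1,\tag{7}$$
where $y_i$ is the sample sent by $i$. The weights are deterministic, and by (6),
$$\omega_i^2\le C/r_{t+1}^2,\qquad\omega_0^2\le Cr_{t+1}^{\eta-2}/Q_t\le C/\sigma_t.$$

By induction, every sample has $\mathbb E|y|^2=1$. The expected energy of a transmitter is therefore $PW/2$. By the law of large numbers over blocks, the energy constraint holds whp. A radio that would violate it stops transmitting.

*Correlations.* Let $\mathbf z$ list the $L$ symbols of a block and all the noises that affect it. Then $\mathbb E\,\mathbf z\mathbf z^\dagger=I$. Every sample equals $\mathbf h^\dagger\mathbf z$ for a coefficient vector $\mathbf h$. These vectors are independent of $\mathbf z$ and are known to all radios after the slot.

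Let $\Pi$ be the projection onto the symbol coordinates. By (7),
$$\mathbb E\|\mathbf h\|^2=1,\qquad\mathbb E\|\Pi\mathbf h\|^2\ge1-\sum_tC/\sigma_t\ge1-C/\sigma_0.\tag{8}$$

We maintain two further bounds at level $t$. First, every sample has $\mathbb E\|\mathbf h\|^4\le q_t$. Second, if $\mathbf h$ and $\mathbf h'$ are chosen independently and uniformly from the samples of radios $i$ and $i'$, then
$$\mathbb E|\langle\mathbf h,\mathbf h'\rangle|^2\le v_t+\mathbf 1\{i=i'\}\,q_t/M_t.\tag{9}$$
At level $t_*$, they hold with $q_{t_*}=1$ and $v_{t_*}=1/L$.

Consider two distinct samples at level $t$, recorded in uses $n$ and $n'$. Their phases in (7) are independent, and their new noise coordinates are different. Therefore
$$\begin{aligned}\mathbb E|\langle\mathbf h,\mathbf h'\rangle|^2&=\sum_{i,i'}\omega_i^2(\omega'_{i'})^2\,\mathbb E|\langle\mathbf h_i,\mathbf h'_{i'}\rangle|^2\\&\le v_{t+1}+\frac{Cq_{t+1}}{r_{t+1}^2}\Big(\frac1{M_{t+1}}+\mathbf 1\{n=n'\}\Big).\end{aligned}$$
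Here we used that the two transmitted samples are chosen independently unless $i=i'$ and $n=n'$. For uniformly chosen samples, $\Pr(n=n')\le1/M_t\le1/M_{t+1}$. Choosing the same sample twice contributes the last term of (9). Thus (9) holds with
$$v_t=v_{t+1}+Cq_{t+1}/(\sigma_{t+1}L).$$

Averaging over the phases also gives
$$\mathbb E\|\mathbf h\|^4=\mathbb E\Big(\sum_i\omega_i^2\|\mathbf h_i\|^2+\omega_0^2\Big)^2+\sum_{i\ne i'}\omega_i^2\omega_{i'}^2\,\mathbb E|\langle\mathbf h_i,\mathbf h_{i'}\rangle|^2.$$
By Jensen's inequality, we may take $q_t=q_{t+1}+v_{t+1}$. For large $\sigma_0$, and since $t_*\le L/2$, induction yields
$$q_t\le2,\qquad v_t\le(1+C/\sigma_0)/L\le2/L.\tag{10}$$

*Decoding.* At level $0$, an $r_0$-square holds $\sigma_0L$ samples per block. Summing over them, put $\Gamma=\sigma_0^{-1}\sum\mathbf h\mathbf h^\dagger$. Estimate the symbols by $\sigma_0^{-1}\sum\Pi\mathbf h\,y=\Pi\Gamma\mathbf z$.

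By (8)–(10), we have $\mathbb E\operatorname{tr}\Gamma^2\le L(1+C/\sigma_0)$ and $\mathbb E\operatorname{tr}\Pi\Gamma\ge L(1-C/\sigma_0)$. Hence
$$\mathbb E\|\Pi\Gamma\mathbf z-\Pi\mathbf z\|^2\le\mathbb E\|\Gamma-\Pi\|_F^2=\mathbb E\operatorname{tr}\Gamma^2-2\,\mathbb E\operatorname{tr}\Pi\Gamma+L\le CL/\sigma_0.$$

To collect the samples, round their real and imaginary parts independently and without bias to adjacent integers. This adds at most $L/\sigma_0$ to the squared error. Since $\mathbb E|y|^2=1$, a prefix code whp uses $O(1)$ bits per sample. Local links and a transfer of constant range and load give every ES all the samples of its $r_0$-square.

The law of the coefficient vectors is invariant under permutations of the symbol coordinates. So each symbol has mean squared error at most $C/\sigma_0$. For large $\sigma_0$, its sign is wrong with probability at most $0.1$, independently across blocks. Every ES decodes the message whp and forwards it to its clients. The total is $t_*+C$ slots. ∎

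## Appendix D: Proofs of the Upper Bounds

*Proof of Proposition 1.* Step 2 is done by Lemma 2 or Lemma 3. Step 4 consists of local links and a transfer of range $R$ and load at most $\lambda\phi\le\lambda R^{-\zeta}$. It takes $C$ slots by Lemma 1.

Put $s=\phi|\mathcal C|$. Since $\zeta/2=1-2\gamma$, we have $s\ge L^\gamma/2\ge1$. Without quantization, $\hat{\mathbf x}$ is unbiased and has variance at most $G^2/s$.

Let $\mathbf e_k$ be the quantization error of client $k$. It is supported on the chosen class, and $\mathbb E\|\mathbf e_k\|^2\le\delta^2\phi G^2$. Let $n_k$ be the number of clients that choose the same class as $k$. By Cauchy–Schwarz,
$$\Big\|\sum_k\mathbf e_k\Big\|^2\le\sum_kn_k\|\mathbf e_k\|^2.$$
Given the choice of $k$, the mean of $n_k$ is at most $1+s$. The quantization error in $\hat{\mathbf x}$ thus has second moment at most $(1+s)s\delta^2G^2/s^2\le2\delta^2G^2$. Combining the two errors gives (3). ∎

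*Upper bounds in Theorem 1.* Use Algorithm 1 with $\delta=\epsilon^5$, $\lambda=6$ and $\mathbf x_k=\nabla F_k(\hat{\mathbf w})$. In each round, choose the cohort members independently and uniformly in their squares. Starting from $\mathbf w_0=\mathbf y_0=\mathbf 0$, the ESs send out $\mathbf y_{i-1}$ and set
$$\mathbf w_i=\mathbf y_{i-1}-\hat{\mathbf x},\qquad\mathbf y_i=\mathbf w_i+\frac{\sqrt\kappa-1}{\sqrt\kappa+1}(\mathbf w_i-\mathbf w_{i-1}).$$

Let $e_i=\|\hat{\mathbf x}-\nabla F(\mathbf y_{i-1})\|$, $\varrho=1-\kappa^{-1/2}$ and $F^*=F(\mathbf w^*)$. For a $1$-smooth, $(1/\kappa)$-strongly convex $F$, [17, Prop. 4] states that
$$F(\mathbf w_i)-F^*\le\varrho^i\Big(\sqrt{2(F(\mathbf 0)-F^*)}+\sqrt{2\kappa}\sum_{j\le i}\varrho^{-j/2}e_j\Big)^2.$$
Here $F(\mathbf 0)-F^*\le\kappa/2$ and $\|\mathbf w^*\|\le\kappa$. Strong convexity gives
$$\|\mathbf w_i-\mathbf w^*\|\le2\kappa\Big(\varrho^{i/2}+\sum_{j\le i}e_j\Big).\tag{11}$$

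Run $I=\lceil2\sqrt\kappa\ln(8\kappa/\epsilon)\rceil$ iterations. Then $I\le CN\le C/\epsilon$.

As long as all errors are at most $\epsilon/(8\kappa I)$, (11) shows that the next query has norm at most $13\kappa\le\epsilon^{-2}$. Its gradients have norm at most $14\kappa$. Proposition 1 and the variance of cohort sampling then give the conditional bound
$$\mathbb E\,e_i^2\le C\kappa^2(\delta^2+L^{-\gamma})\le C\kappa^2\epsilon^{10}.$$
By Markov's inequality, some error exceeds the threshold with probability at most $CI^3\kappa^4\epsilon^8\le C\epsilon\le0.1$.

Otherwise $\|\mathbf w_I-\mathbf w^*\|\le\epsilon/2$. Lemma 3 delivers the quantized $\mathbf w_I$ to all ESs with additional error at most $\epsilon/2$. The total is $CI+\tau+C$ slots with full CSI, and $(I+1)(\tau+C)$ slots with receiver CSI. ∎

## Appendix E: Proof of Lemma 4

Define a reference law $\mathbb Q$ by running the same scheme with one change. In slot $t$, the vector $\Delta(n)+Z(n)$ at the receivers in $B_t$ is replaced by an independent vector of density $(1-\xi)f+\xi h$. Here $\xi=L^{-2}$, $f$ is the standard complex Gaussian density, and
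$$h(z)=\prod_{j\in B_t}\frac1{\pi(1+|z_j|^2)^2}.$$

Under $\mathbb Q$, the radios in $B_t$ hear only radios in $B_{t-1}$. By induction, everything that $B_t$ knows after slot $t$ is independent of $U$. Hence a hit has $\mathbb Q$-probability at most $e^{-aW+o(W)}$.

The log-likelihood ratio of the true law to $\mathbb Q$ is
$$\sum_n\ln\frac{f(Z(n))}{((1-\xi)f+\xi h)(Z(n)+\Delta(n))}.$$
An unmarked use contributes at most
$$2\xi+\|\Delta(n)\|^2+2\operatorname{Re}\langle Z(n),\Delta(n)\rangle.$$
Marks and cross signals are determined before the noise of their slot. The last terms therefore form a martingale of variance $O(W)$, and their sum is $o(W)$ whp.

Since $\ln(1+x^2)\le x$ for $x\ge0$, a marked use contributes at most
$$\ln(1/\xi)+2\|Z(n)\|_1+2\|\Delta(n)\|_1.$$
On $\mathcal G_\Lambda$, Cauchy–Schwarz gives $\sum_{n\text{ marked}}|X_i(n)|\le\sqrt PL^{-4}W$ for each radio and slot. Whp the same bound holds for each noise sequence, with $2$ in place of $P$. There are $O(L^2)$ links, each of bounded gain. So marked uses contribute at most $CL^{-2}W$ per slot.

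As $T\le L$, the likelihood ratio on $\mathcal G_\Lambda$ is at most $e^{(\Lambda+C/L)W}$, outside an event of vanishing probability. The probability in the lemma is thus at most $e^{(\Lambda+C/L-a)W+o(W)}+o(1)$, which tends to zero. ∎

## Appendix F: Proofs of the Lower Bounds

In each case we give a random instance on which the success probability tends to zero. We use the standard bound
$$\Pr(|\langle\mathbf u,\mathbf w\rangle|\ge x\|\mathbf w\|)\le2e^{-dx^2/2}\tag{12}$$
for a fixed $\mathbf w\ne\mathbf 0$ and a uniform unit vector $\mathbf u\in\mathbb R^d$. The *left side* and the *right side* are the first and the last $R/4$ columns of cells.

### 1) Shrinking Disks

Let $2<\eta<4$ and $A\ge4$. Put $r_0=1$ and $r_{s+1}=(Ar_s^2)^{1/(\eta-2)}$. Then
$$r_{s+1}\ge2r_s,\qquad r_s^2r_{s+1}^{2-\eta}=1/A,\qquad\ln r_s=\frac{(\theta^s-1)\ln A}{4-\eta}.$$
Let $T_0$ be the largest $s$ with $r_s\le R/4$. Then $T_0\le\ln L$ and
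$$T_0+1\ge\tau-\frac{\ln\ln A}{\ln\theta}-C.\tag{13}$$
For a radio $v$ and $0\le t\le T_0$, let $B_t(v)$ consist of the radios within distance $r_{T_0-t}$ of $v$. By (2),
$$\sum_{j\in B_t(v)}\ \sum_{i\notin B_{t-1}(v)}d_{ji}^{-\eta}\le C/A.$$

Now assume receiver CSI. Mark the uses in which the total transmitted energy $\|X(n)\|^2$ exceeds $\sqrt W$. There are $O(\sqrt W)$ of them.

The signals of a slot are independent of its phases. Given these signals, the variables $\|\Delta(n)\|^2$ are independent, and their means sum to at most $CW/A$. Each is $O(\|X(n)\|^2)$ for fixed $L$, so over unmarked uses their variances sum to $O(W^{3/2})$. By Chebyshev's inequality,
$$\mathcal G_\Lambda\text{ holds whp with }\Lambda=C(\ln L)/A.\tag{14}$$

### 2) The Bounds $T_{\rm rx}\ge cN\tau$ and $T_{\rm full}\ge cN$

*The instance.* Put
$$J=\Big\lfloor\frac{\sqrt\kappa}4\ln\frac1{2\epsilon}\Big\rfloor,\qquad\alpha=\frac\epsilon{\kappa\sqrt J},\qquad\psi(x)=\tfrac12\max\{|x|-\alpha,0\}^2.$$
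Then $cN\le J-1$ and $J\le1/(4\epsilon)$. Let $\mathbf u_1,\dots,\mathbf u_J$ be independent uniform unit vectors in disjoint coordinate blocks of dimension $\lfloor p/J\rfloor$. Write $z_0=1$ and $z_i=\langle\mathbf u_i,\mathbf w\rangle$.

For $0\le i<J$, *link $i$* is the function $\frac14\psi(z_i-z_{i+1})$. Every loss contains the term $\|\mathbf w\|^2/(2\kappa)$. Clients on the left side add all even links, and clients on the right side add all odd links. Links of one parity involve disjoint blocks, so their sum is $\frac12$-smooth. Assumption 1 holds, and
$$F(\mathbf w)=\frac{\|\mathbf w\|^2}{2\kappa}+\frac1{16}\sum_{i=0}^{J-1}\psi(z_i-z_{i+1}).$$

If $\alpha$ were zero, the minimizer would have
$$z_i=\frac{\cosh((J+\frac12-i)\vartheta)}{\cosh((J+\frac12)\vartheta)},\qquad\cosh\vartheta=1+\frac8\kappa.$$
Since $\vartheta\le4/\sqrt\kappa$, this gives $z_J\ge e^{-J\vartheta}\ge2\epsilon$. The actual value of $\alpha$ changes the gradient by at most $\alpha\sqrt J/8$, and hence moves the minimizer by at most $\epsilon/8$. Every successful output therefore has $z_J>\alpha/2$ and norm at most $\epsilon^{-2}$.

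Say that a point of norm at most $\epsilon^{-2}$ *hits* $\mathbf u_i$ if $|z_i|>\alpha/2$. By (12), a fixed point does so with probability at most $2e^{-p\epsilon^{10}/8}\le2e^{-\epsilon^{12}W}$.

*An ideal run.* Assume receiver CSI and take $A=\epsilon^{-13}\ln L$. Divide the local stages into consecutive *periods* $1,\dots,J-1$ of $T_0+1$ stages each. In the *ideal run*, queries in period $i$ are answered with links $i,\dots,J-1$ omitted.

Through period $i$, the ideal run is independent of $\mathbf u_j$ for each $j>i$. So whp none of its queries in that period hits such a vector.

The vector $\mathbf u_i$ first appears in period $i$, and only through link $i-1$. Let $v$ be a client on the opposite side, which is the side that holds link $i$. The set $B_0(v)$ contains no holder of link $i-1$. Its state at the start of the period, including its truncated losses, is therefore independent of $\mathbf u_i$.

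Apply Lemma 4 to the $T_0$ slots inside the period, with $a=\epsilon^{12}$. By (14), we may take $\Lambda=C\epsilon^{13}$. The hypotheses of Theorem 1 give $a>\Lambda+C/L$. So whp no query of $v$ in period $i$ hits $\mathbf u_i$. The numbers of clients and periods do not depend on $p$, so this holds whp for all $v$ and $i$ simultaneously.

On these events, every omitted link has zero value and zero gradient at every query of its holders. By induction over queries, the true run coincides with the ideal run.

Suppose that the scheme uses fewer than $(J-1)(T_0+1)$ slots. Its ideal outputs are then independent of $\mathbf u_J$, and whp they do not hit it. Hence
$$T_{\rm rx}\ge(J-1)(T_0+1).$$
If $1/\epsilon\le e^{\sqrt{\ln L}}$, then (13) gives $T_0+1\ge\tau/2-C\ge\tau/3$. This proves $T_{\rm rx}\ge cN\tau$.

With full CSI, use periods of a single stage. The queries of $v$ in period $i$ are then independent of $\mathbf u_i$. The same argument gives $T_{\rm full}\ge J-1\ge cN$.

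### 3) The Bound $T_{\rm full}\ge\tau-C\ln\tau$

With full CSI, (14) can fail for a given receiver, as Lemma 2 shows. We prove that it cannot fail badly for all receivers at once.

Let $H$ be a $d_1\times d_2$ matrix whose entries have fixed magnitudes and independent uniform phases. Suppose that the squared norm of every row and column is at most $\sigma^2$. Conditioning on the entries up to sign and applying the bound for matrix Rademacher series [18, Thm. 1.5] gives
$$\Pr(\|H\|\ge x)\le(d_1+d_2)e^{-x^2/(2\sigma^2)}.\tag{15}$$

Let $\mathbf u$ be a uniform unit vector in $\mathbb R^p$. Give the left side the losses $\frac12\|\mathbf w-\mathbf u\|^2$, and all other clients $\frac12\|\mathbf w\|^2$. Then $\mathbf w^*=\mathbf u/4$. For $\epsilon\le1/8$, a successful output is nonzero and has $\langle\mathbf u,\mathbf w\rangle\ge\|\mathbf w\|/3$. By (12), a fixed output succeeds with probability at most $2e^{-aW}$, where $a=c/\ln L$.

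Take $A=\ln^4L$, and let $V$ be the set of the $L/4$ ESs on the right side. Fix a slot $t\le T_0$, and write $r=r_{T_0-t}$ and $r'=r_{T_0-t+1}$.

Partition $V$ into at most $Cr^2$ groups, in each of which the sets $B_t(v)$ are disjoint. For each group, stack the matrices that map $X(n)$ to the cross signals of its members. Each link appears at most once in the stacked matrix, and only links of length at least $r'/2$ appear. By (2), we can apply (15) with $\sigma^2=C(r')^{2-\eta}$.

Mark a use if some stacked matrix has squared norm above $C(r')^{2-\eta}\ln L$. For large $C$, this has probability at most $L^{-9}$. Whp at most $L^{-8}W$ uses per slot are marked.

The total transmitted energy in a slot is at most $CLW$. So the unmarked cross energy of the slot, summed over $v\in V$, is at most
$$Cr^2(r')^{2-\eta}\ln L\cdot LW=CLW(\ln L)/A.$$
Sum over the $T_0\le\ln L$ slots and average over $V$. Whp some $v\in V$ satisfies its event $\mathcal G_\Lambda$ with $\Lambda=C/\ln^2L$.

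For large $L$, we have $a>\Lambda+C/L$. By Lemma 4 and a union bound over $V$, the probability that all ESs succeed within $T_0$ slots tends to zero. Now (13) gives $T_{\rm full}\ge T_0+1\ge\tau-C\ln\tau$. This completes the proof of Theorem 1. ∎

### 4) Proof of Proposition 2

Use the instance of part 3), for which $a=c/\ln L$. We may assume that the scheme uses $1\le T\le R/2$ slots. Put $\ell=R/(2T)$, and let $B_t$ consist of the radios with horizontal coordinate greater than $R/4+t\ell$.

In slot $t$, let $e_i\ge\ell$ be the distance from $i\notin B_{t-1}$ to the line bounding $B_t$. Consider the matrix with entries
$$g_{ji}\,d_{ji}^{-\eta/2}e_i^{(\eta-2)/2},\qquad j\in B_t,\quad i\notin B_{t-1}.$$
Its squared column norms are at most $C$, by (2). Its squared row norms are at most $\sum_id_{ji}^{-2}\le C\ln L$, since $e_i\le d_{ji}$.

Mark a use if the squared norm of this matrix exceeds $C\ln^2L$. By (15), this has probability at most $L^{-9}$. The unmarked cross energy of a slot is at most
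$$CW\ln^2L\sum_{i\notin B_{t-1}}e_i^{2-\eta}\le CWR\,\ell^{3-\eta}\ln^2L.$$
Thus $\mathcal G_\Lambda$ holds whp with $\Lambda=CT^{\eta-2}R^{4-\eta}\ln^2L$.

The set $B_T$ contains an ES. By Lemma 4, success requires $\Lambda\ge c/\ln L$, which is the stated bound. ∎
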